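# On Farkas type theorems with hypotheses on the closure

Claude

*Autonomous unpublished manuscript*

**Abstract:** The interior point hypothesis in Schirotzek's Farkas type theorem for non-closed convex sets is replaced by a strictly weaker one, which again depends on the set in the domain space only through its closure. It consists of the Farkas equation for this closure and a condition on finite convex hulls, and it is sufficient in all dual pairs. It is also necessary for the equation to hold for all admissible sets with the given closure, provided that this closure has an interior point, or that the domain space is a separable Fréchet space and the set in the range space is an $F_\sigma$ set. A duality theorem for discretized linear programs follows.

**Key words:** Farkas type theorems, dense convex subsets, constraint qualifications, duality in linear programming.

**Classification:** 46A55, 46N10, 90C05

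---

## 1. Introduction

Let $A$ be a weakly continuous linear mapping, $P$ a convex subset of its domain space and $Q$ a convex subset of its range space. This note is about the equations

$$\overline{P\cap A^{-1}Q}=\overline{\bar P\cap A^{-1}Q},\tag{1}$$

$$h_{P\cap A^{-1}Q}(u)=\min_v\,[\,h_P(u-A'v)+h_Q(v)\,]\quad\text{for all }u,\tag{2}$$

$$(P\cap A^{-1}Q)^\circ=P^\circ+A'(Q^\circ),\tag{2′}$$

where $h_X$ is the support function of $X$. If $P$ and $Q$ contain zero and one of them is a cone, then (2) implies the Farkas equation (2′). For such sets, Schirotzek [17, Theorem 3 (ii)] derived (2′) from

$$\bar P\cap A^{-1}(\operatorname{int}Q)\neq\emptyset.\tag{3}$$

His theorem asks for no topological property of $P$, and (3) involves only $\bar P$.

Condition (3) has since been relaxed for closed sets in Banach spaces [1], for sets with weaker completeness properties [20], and by means of quasi-relative interiors [3]. For closed sets, (2) is equivalent to a dual closedness condition [4], [5]. There are characterizations for non-closed data as well [7], [9], but they involve $P$ itself. For arbitrary $P$ and a hypothesis on $\bar P$, the best result known to us admits finitely many linear equations in addition to (3). It rests on Yamabe's theorem [19], [6]; compare [2], [13]. Equation (1) has been studied for particular function spaces in [11].

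We look for the weakest hypothesis on $\bar P$, $A$ and $Q$. Say that a set *blocks* $\bar P$ if there are finitely many nonempty relatively open subsets of $\bar P$ such that, however one point is chosen in each, the convex hull of the chosen points meets the set.

Theorem 1 shows that (1) holds if every open slice of $\bar P\cap A^{-1}Q$ blocks $\bar P$. Under (3), one open set is enough for each slice. If (1) is to hold for all convex sets with the given closure, then blocking is necessary in each of two situations:

- $\bar P$ has an interior point, the dual pairs and $Q$ being arbitrary;
- $\bar P$ is a Polish space and $\bar P\cap A^{-1}Q$ is an $F_\sigma$ set.

In the first situation, and also when $\bar P$ is the positive cone of a separable Banach lattice and $Q$ is closed, we reduce the condition to an explicit local one.

The main result is Theorem 2, which gives the corresponding criteria for (2) and (2′). It contains Schirotzek's theorem, and in the two situations above no hypothesis on $\bar P$, $A$, $Q$ can be weaker. Example 1 shows that it goes beyond the case of finitely many equations. Examples 2 and 3 show that in the second situation neither separability nor the $F_\sigma$ assumption can be omitted. Thus the criterion is not necessary in complete generality.

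Theorem 3 treats sets in Fréchet spaces that are somewhere residual in their closures. For these, the Attouch–Brezis condition may be tested on the closures of both sets. Theorem 4 applies the blocking condition to linear programming.

## 2. Notation and terminology

Throughout, $(E,E')$ and $(F,F')$ are separated dual pairs of real vector spaces, and $A:E\to F$ is weakly continuous and linear, with adjoint $A'$. Unless otherwise stated, topological terms refer to the Mackey topologies, for which $A$ is continuous. A Fréchet space is always paired with its dual, so that its Mackey topology is the given one.

For $X\subset E$ we write $\operatorname{co}X$ for the convex hull and put
$$h_X(u)=\sup_{x\in X}\langle x,u\rangle,\qquad X^\circ=\{u\in E'\mid h_X(u)\le1\}.$$
A *cone* is a set $X$ with $\mathbb R_+X\subset X$. A *slice* of $X$ is a nonempty set of the form $\{x\in X\mid\langle x,u\rangle>\alpha\}$. The minimum in (2) may be $+\infty$. For nonempty $P,Q$ one always has

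$$h_{P\cap A^{-1}Q}(u)\le h_P(u-A'v)+h_Q(v).\tag{4}$$

The letter $C$ denotes a nonempty closed convex subset of $E$. Let $X\subset C$.

The set $X$ **blocks** $C$ if there are nonempty relatively open sets $U_0,\dots,U_n\subset C$ such that
$$X\cap\operatorname{co}\{x_0,\dots,x_n\}\ne\emptyset\quad\text{whenever }x_i\in U_i\ (0\le i\le n).$$
Such a set meets every dense convex subset of $C$.

A point $s\in X$ is a **regular point** of $X$ (in $C$) if there are a neighbourhood $V$ of $s$, an integer $k\ge0$ and a continuous linear mapping $f:E\to\mathbb R^k$ such that
$$f(s)\in\operatorname{int}f(C),\qquad\{x\in C\cap V\mid f(x)=f(s)\}\subset X.$$
For $k=0$ this says that $s$ is interior to $X$ relative to $C$.

We shall use repeatedly that, for closed $X$, the tuples $(x_0,\dots,x_n)$ whose convex hull meets $X$ form a closed set. This follows from the compactness of the simplex of coefficients.

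## 3. Results concerning equation (1)

The first lemma is the usual argument for Yamabe's theorem.

**Lemma 1.** *If $s$ is a regular point of $X\subset C$, then $X\cap G$ blocks $C$ for each neighbourhood $G$ of $s$.*

*Proof.* Take $V,k,f$ as in the definition, with $V$ open, convex and contained in $G$. Choose $c_0,\dots,c_k\in C$ such that $f(s)$ is interior to $\operatorname{co}\{f(c_0),\dots,f(c_k)\}$. Replacing $c_i$ by $s+\varepsilon(c_i-s)$, we may assume that $c_i\in V$. The point $f(s)$ remains interior when each $c_i$ is replaced by a point $x_i$ of a small relatively open neighbourhood $U_i\subset C\cap V$. Then $\operatorname{co}\{x_0,\dots,x_k\}$ contains a point $x\in C\cap V$ with $f(x)=f(s)$, and $x\in X\cap G$. ∎

The next three lemmas go in the opposite direction.

**Lemma 2.** *Let $X\subset E$ be convex.*

*(i) If $X$ meets every dense convex subset of $E$, then the affine hull of $X$ is closed and of finite codimension, and $X$ has an interior point relative to it.*

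*(ii) If $\operatorname{int}C\neq\emptyset$, $X\subset C$, and $X$ meets every dense convex subset of $C$, then $X$ has a regular point.*

*Proof.* (i) We may assume that $0\in X$.

*Step 1. Every linear form $g$ that is bounded above on $X$ belongs to $E'$.* Otherwise, for $\gamma>\sup g(X)$, the hyperplane $\{g=\gamma\}$ would be dense and disjoint from $X$.

*Step 2. With $K=\mathbb R_+X$, there is a finite-dimensional subspace $N$ such that $K+N=E$.* Choose a subspace $N$ with $K+N=E$ of least dimension $\kappa$, and suppose that $\kappa$ is infinite. Let $(b_\alpha)_{\alpha<\kappa}$ be a basis of $N$, and put
$$K_\alpha=K+\operatorname{span}\{b_\xi\mid\xi<\alpha\},\qquad I_\alpha=K_\alpha\cap(-K_\alpha).$$
The convex cones $K_\alpha$ increase to $E$, and hence so do the subspaces $I_\alpha$. By minimality, no $K_\alpha$ equals $E$.

The set $\Lambda=\{\alpha\mid b_\alpha\notin I_\alpha\}$ is unbounded in $\kappa$. Indeed, $K_{\alpha+1}=K_\alpha$ for $\alpha\notin\Lambda$, and at a limit ordinal $K_\alpha$ is the union of its predecessors. If $\Lambda$ were bounded, the chain would therefore be eventually constant, and some $K_\alpha$ would equal $E$.

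For $\alpha\in\Lambda$ choose $y_\alpha\in\{b_\alpha,-b_\alpha\}$ outside $K_\alpha$, and set
$$P=\bigcup_{\alpha\in\Lambda}\bigl(I_\alpha+(0,\infty)y_\alpha\bigr).$$
For $\alpha<\beta$, the term with index $\alpha$ is contained in $I_\beta$. Hence $P$ is convex. Its closure contains each $I_\alpha$, so $P$ is dense. But $P$ does not meet $K$, because $z+ty_\alpha\in K$ with $z\in I_\alpha$ and $t>0$ would give $y_\alpha\in K_\alpha$. This contradicts the hypothesis.

*Step 3.* Let $B$ be a polytope that is a neighbourhood of zero in $N$. By Step 2, the convex set $X+B$ is absorbing. Let $p$ be its gauge and $D$ the set of all linear forms $g\le p$. Then $D$ is convex and compact for pointwise convergence, and $p=\sup_{g\in D}g$ by the Hahn–Banach theorem. By Step 1, $D\subset E'$. Thus $\operatorname{co}(D\cup-D)$ is absolutely convex and weakly compact in $E'$, so $p$ is Mackey continuous. Consequently $X+B$ is a neighbourhood of zero.

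The space $L=\operatorname{span}X$ has finite codimension by Step 2. It is closed by Step 1, applied to the forms vanishing on $L$. Choose a polytope $Y$ with $0\in Y\subset X$ whose span contains $N\cap L$, and a point $x_0$ in its relative interior. For some $\lambda>0$ we have $B\cap L\subset\lambda(Y-x_0)$, and therefore
$$(X+B)\cap L=X+(B\cap L)\subset(1+\lambda)X-\lambda x_0 .$$
So $\lambda x_0/(1+\lambda)$ is interior to $X$ relative to $L$.

(ii) If $P$ is convex and dense in $E$, then $P\cap\operatorname{int}C$ is convex and dense in $C$. Hence (i) applies to $X\cap\operatorname{int}C$. Let $s$ be a relative interior point of this set, and write its affine hull as $f^{-1}(f(s))$ with a continuous linear surjection $f:E\to\mathbb R^k$. Since $f$ is open, $f(s)\in\operatorname{int}f(C)$. Thus $s$ is regular. ∎

The set $P$ in Step 2 is modelled on Klee's ubiquitous convex sets [14].

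**Lemma 3.** *Let $C$ be Polish in the topology induced by some locally convex topology compatible with $(E,E')$, and let $X\subset C$ be an $F_\sigma$ set in this topology. If $X$ meets every dense convex subset of $C$, then $X$ blocks $C$.*

*Proof.* We work in the given topology, whose open sets are Mackey open. Write $X=\bigcup_jX_j$ with $X_j$ closed. The sets
$$\Omega_{n,j}=\{(x_i)\in C^{\mathbb N}\mid X_j\cap\operatorname{co}\{x_0,\dots,x_n\}\ne\emptyset\}$$
are closed. The sequences that are dense in $C$ form a dense $G_\delta$ subset of $C^{\mathbb N}$, and by hypothesis each of them lies in some $\Omega_{n,j}$. By Baire's theorem, some $\Omega_{n,j}$ contains a nonempty basic open set. Its first $n+1$ factors are the required sets $U_i$. ∎

**Lemma 4.** *Let $C$ be the positive cone of a separable Banach lattice $E$. Every closed convex set $X\subset C$ that blocks $C$ has a regular point.*

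*Proof.* We need two facts about $C$.

First, addition $C\times C\to C$ is open. Indeed, given $x,x',y\in C$, we have $y=(x\wedge y)+(y-x)^+$, and the two terms differ from $x$ and $x'$, respectively, by at most $|y-x-x'|$ in modulus.

Second, the points $e\in C$ for which the ideal $E_e=\bigcup_l[-le,le]$ is dense in $E$ form a residual subset of $C$. To see this, let $(c_m)$ be dense in $C$. The condition $\inf_l\|(c_m-le)^+\|=0$ for all $m$ implies that $E_e$ is dense. It defines a $G_\delta$ set, which contains all points $c+\varepsilon\sum_m2^{-m}c_m/(1+\|c_m\|)$ with $c\in C$, $\varepsilon>0$.

*Step 1. A simplex that meets $X$ exactly once.* Let $X$ block $C$ by means of $U_0,\dots,U_n$, with $n$ minimal. If $n=0$, each point of $U_0$ is regular. Let $n\ge1$. By minimality, the closed set $\Omega\subset C^n$ of $n$-tuples whose convex hull meets $X$ is nowhere dense.

For $i\ne j$ and rational $r\in[0,1]$, consider the mapping $C^{n+1}\to C^n$ that replaces the two entries $x_i,x_j$ by the single entry $rx_i+(1-r)x_j$. It is continuous and open, so the preimage of $\Omega$ is nowhere dense. By Baire's theorem there is $(a_0,\dots,a_n)\in\prod U_i$ outside all these preimages and such that $E_{a_0}$ is dense.

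The probability vectors $t$ with $\sum t_ia_i\in X$ form a nonempty convex set. On this set all $t_i$ are positive, and all quotients $t_i/(t_i+t_j)$, $i\neq j$, are irrational. These quotients are therefore constant, and the set consists of one vector $t$. In particular the $a_i$ are affinely independent, since otherwise $t$ could be varied.

Put $s=\sum t_ia_i$ and $\Sigma=\operatorname{co}\{a_0,\dots,a_n\}$, and let $s+N$ be the affine hull of $\Sigma$. Since $s$ is in the relative interior of $\Sigma$ and $X$ is convex,
$$X\cap(s+N)=\{s\}.$$

*Step 2. Construction of $f$.* The ideal $E_s$ contains all $a_i$, so it is dense. Put $Y=(X\cap E_s)-s$ and $L=\mathbb R_+Y$. By Step 1, $L\cap N=\{0\}$. Choose $\delta\in(0,1)$ so small that $b_i=(1-\delta)a_i+\delta s\in U_i$ for all $i$. The blocking property gives

$$z\in E_s\ \text{ and }\ b_i+z\in U_i\ \text{ for all }i\quad\Longrightarrow\quad z\in Y+(s-\Sigma).\tag{5}$$

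As $b_i\ge\delta s$, (5) applies to small multiples of every $z\in E_s$. Hence $E_s=L+N$. If $y\in L$ and $-y=y'+m$ with $y'\in L$, $m\in N$, then $y+y'\in L\cap N=\{0\}$. So the convex cone $L$ is a subspace, and $E_s=L\oplus N$.

Let $f:E_s\to N$ be the projection along $L$. For some $\varepsilon>0$, (5) applies to all $z\in E_s\cap C$ with $\|z\|<\varepsilon$, and then $f(z)$ lies in the bounded set $s-\Sigma$. Writing $z=z^+-z^-$, we see that $f$ is norm continuous. Extend it to a continuous projection $f:E\to N$. By construction, $f=f(s)$ on $X\cap E_s$.

*Step 3. The point $s$ is regular.* The points $f(b_i)=f(s)+b_i-s$ are the vertices of a simplex in $N$ with $f(s)$ in its interior. Thus $f(s)\in\operatorname{int}f(C)$. Shrink each $U_i$ to a relatively open neighbourhood of $b_i$, so that $f(x_0),\dots,f(x_n)$ are affinely independent whenever $x_i\in U_i$.

The closed set $X\cap f^{-1}(f(s))$ meets $\operatorname{co}\{x_0,\dots,x_n\}$ when $x_i\in U_i\cap E_s$. Since $C\cap E_s$ is dense in $C$, it does so for all $x_i\in U_i$.

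Finally, $W=\sum t_iU_i$ is a relatively open subset of $C$ containing $s=\sum t_ib_i$. Suppose that $x=\sum t_ix_i\in W$ and $f(x)=f(s)$. Then $x$ is the only point of $\operatorname{co}\{x_0,\dots,x_n\}$ at which $f$ takes this value, and so $x\in X$. ∎

Now let $Q\subset F$ be convex and suppose that
$$S=C\cap A^{-1}Q\neq\emptyset.$$
We consider two conditions:

**(B)** Every slice of $S$ blocks $C$.

**(R)** The regular points of $S$ are dense in $S$.

The converse statements will use one of the following assumptions:

**(H1)** $\operatorname{int}C\ne\emptyset$.

**(H2)** In the topology induced by some compatible locally convex topology, $C$ is Polish and $S$ is an $F_\sigma$ set.

**(H3)** $C$ is the positive cone of a separable Banach lattice $E$, and $S$ is closed.

Assumption (H2) holds if $E$ is a separable Fréchet space and $Q$ is an $F_\sigma$ set. It also follows from (H3).

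**Theorem 1.** *(i) (R) implies (B), and (B) implies that (1) holds for every convex set $P$ with $\bar P=C$.*

*(ii) Suppose that (1) holds for every convex set $P$ with $\bar P=C$. Then (B) holds under (H2), and both (R) and (B) hold under (H1) or (H3).*

*Proof.* Equation (1) says that the convex set $P\cap S$ is dense in $S$. By the separation theorem, this means that $P$ meets every slice of $S$.

(i) Under (R), each slice contains a regular point of $S$, and Lemma 1 gives (B). Under (B), each slice meets every dense convex subset of $C$.

(ii) Under (H2), the slices are $F_\sigma$ sets and Lemma 3 applies. Now assume (H1) or (H3), and let $V$ be a closed convex neighbourhood of a point of $S$. Then $S\cap V$ meets every dense convex subset of $C$. By Lemma 2 (ii), or by Lemmas 3 and 4, it has a regular point, and this point is regular for $S$. So (R) holds, and (B) follows from (i). ∎

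## 4. Results concerning equations (2) and (2′)

The following lemma is known (see [16] and [20, Sections 2.7, 2.8]). We include its short proof.

**Lemma 5.** *Let $P\subset E$ and $Q\subset F$ be convex, and let $L$ be a subspace of $F$ containing $Q-AP$. Suppose that for each $u\in E'$ there is $\gamma\in\mathbb R$ such that*
$$Q-A\{x\in P\mid\langle x,u\rangle\ge\gamma\}\tag{6}$$
*is a neighbourhood of zero in $L$. Then (2) holds.*

*Proof.* The function $\varphi(y)=\sup\{\langle x,u\rangle\mid x\in P,\ Ax+y\in Q\}$ is concave on $L$ and bounded below near zero, and $\varphi(0)=h_{P\cap A^{-1}Q}(u)$. By (4) we may assume that $\varphi(0)<\infty$. Then $\varphi$ is continuous at zero, and the Hahn–Banach theorem yields $v\in F'$ with $\varphi(y)+\langle y,v\rangle\le\varphi(0)$ on $L$. Taking $y=q-Ax$ with $x\in P$, $q\in Q$, we obtain $h_P(u-A'v)+h_Q(v)\le\varphi(0)$. ∎

We come to the main result.

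**Theorem 2.** *Let $C\subset E$ be closed and convex, let $Q\subset F$ be convex, and let $S=C\cap A^{-1}Q\ne\emptyset$.*

*(i) If (2) holds for $P=C$ and (B) is satisfied, then (2) holds for every convex set $P$ with $\bar P=C$. Under (H1) or (H2) the converse is true. Under (H1) or (H3), (B) may be replaced by (R) in this equivalence.*

*(ii) Suppose that $C$ and $Q$ contain zero and that one of them is a cone. Put $J=[0,1]$ if $Q$ is a cone, and $J=\mathbb R_+$ otherwise. Call a convex set $P$ admissible if $\bar P=C$ and $JP=P$. For $u\in E'$ let*
$$X_u=\{x\in C\mid tx\in S\text{ and }\langle tx,u\rangle>1\text{ for some }t\in J\}.$$
*If (2′) holds for $P=C$ and every nonempty $X_u$ blocks $C$, then (2′) holds for every admissible $P$. Under (H1) or (H2) the converse is true.*

The admissible sets are exactly the convex sets with closure $C$ to which the standing assumptions of [17, Theorem 3] apply.

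*Proof.* (i) If $\bar P=C$, then $h_P=h_C$ and $P\cap A^{-1}Q=P\cap S$. By (4),
$$h_{P\cap S}(u)\le h_S(u)\le h_C(u-A'v)+h_Q(v).$$
Since $h_{P\cap S}=h_S$ is equivalent to (1), we find that

$$\text{(2) holds for }P\iff\text{(2) holds for }\bar P\text{ and (1) holds for }P.\tag{7}$$

All assertions now follow from Theorem 1.

(ii) For admissible $P$ we have $P^\circ=C^\circ$. Since $C$ or $Q$ is a cone,
$$C^\circ+A'(Q^\circ)\subset S^\circ\subset(P\cap S)^\circ .$$
Thus (2′) holds for $P$ if and only if it holds for $C$ and $P$ meets every nonempty set $S_u=\{x\in S\mid\langle x,u\rangle>1\}$.

The admissible sets are the sets $JP_1$ with $P_1$ convex and dense in $C$. Moreover, $JP_1$ meets $S_u$ if and only if $P_1$ meets $X_u$, and $X_u$ is nonempty exactly when $S_u$ is. Hence (2′) holds for all admissible $P$ if and only if it holds for $C$ and every nonempty $X_u$ meets every dense convex subset of $C$. This proves sufficiency.

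The set $X_u=C\cap\bigcup_{t\in J,\,t>0}t^{-1}S_u$ is convex. Under (H1), the converse therefore follows from Lemma 2 (ii) and Lemma 1. Under (H2), write $S_u$ as a union of closed sets $Y_j$, $j\in\mathbb N$. Then $X_u$ is the union of the closed sets $\{x\in C\mid tx\in Y_j\text{ for some }t\in J\cap[0,m]\}$, $j,m\in\mathbb N$, and Lemma 3 applies. ∎

Schirotzek's theorem is a special case. If (3) holds and $C=\bar P$, then (2) holds for $C$ by Lemma 5. The points of $C\cap A^{-1}(\operatorname{int}Q)$ are regular, with $k=0$, and dense in $S$. So (B) holds, and since $X_u\supset S_u$, the hypotheses of (ii) are satisfied in his setting.

The requirement that the equation hold for $C$ cannot be avoided, because $C$ is one of the sets $P$. For closed $Q$ it is the subject of the closedness criteria in [4], [5]. What Theorem 2 adds is the passage to all dense convex subsets.

In the following examples $A$ is the identity and $Q\subset C$. Hence $S=Q$, and (2) holds for $C$ with $v=u$.

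**Example 1.** *(B) can hold although $S$ has no regular point.* Let $Q$ be the positive cone of $\ell_2$, let $d=((-1)^n/n)_{n\ge1}$, and let $C=Q+\mathbb Rd$. If $x=q+td$ with $q\in Q$, then $-x_1\le t\le2x_2$. It follows that $C$ is closed.

Let $G$ be an open convex set meeting $Q$. Choose a finitely supported $s\in Q\cap G$, and an odd index $i$ and an even index $j$ outside its support. The sets
$$U_0=\{x\in C\cap G\mid x_i<0\},\qquad U_1=\{x\in C\cap G\mid x_j<0\}$$
contain $s+\varepsilon d$ and $s-\varepsilon d$, respectively, for small $\varepsilon>0$. We have $U_0\subset Q+(0,\infty)d$ and $U_1\subset Q-(0,\infty)d$, so every segment from $U_0$ to $U_1$ meets $Q\cap G$. Thus (B) holds, and (2′) is valid for every dense convex subset of $C$ containing zero.

Suppose that some $s\in Q$ were regular, with mapping $f$. Let $P_\pm$ consist of the points $q\pm td$ with $t>0$ and $q\in Q$ finitely supported. These convex sets miss $Q$, and $Q\subset\bar P_\pm\subset C$. By Lemma 1, applied in $\bar P_\pm$, the point $f(s)$ is not interior to $f(\bar P_\pm)$. Since $f$ is surjective, there are nonzero forms $w_\pm$ that factor through $f$ and attain their minimum over the cone $\bar P_\pm$ at $s$. They satisfy $w_\pm\ge0$ on $Q$, $w_\pm(s)=0$ and $\pm w_\pm(d)\ge0$. Some convex combination $w$ of them vanishes at $d$. It is nonzero, because both are nonzero positive forms, and $w\ge0=w(s)$ on $C$. This contradicts $f(s)\in\operatorname{int}f(C)$.

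**Example 2.** *In (H2), $F_\sigma$ cannot be replaced by $G_\delta$.* Let $C=[0,1]^{\mathbb N}\subset\mathbb R^{\mathbb N}$. Choose sequences $a^k\in\{0,1\}^{\mathbb N}$, $k\in\mathbb N$, any two of which differ in infinitely many places. The sets
$$C_k=\{x\in C\mid x_n=a^k_n\text{ for }n>k\}$$
are pairwise disjoint closed faces of $C$. Hence $Q=C\setminus\bigcup_kC_k$ is a convex $G_\delta$ set. Any finitely many nonempty open subsets of $C$ are met by a single $C_k$, so $Q$ does not block $C$.

Let $P$ be convex and dense in $C$. If $x\in P\cap C_k$, choose $y\in P\setminus C_k$. The open segment from $x$ to $y$ meets no face $C_l$, so it lies in $P\cap Q$. Thus $P\cap Q$ is dense in $C$, and (2) holds by (7).

**Example 3.** *In (H2), separability cannot be omitted, even if $Q$ is closed.* Let $\Gamma$ be the unit sphere of $\ell_2$, let $K=\{x\in\ell_2\mid|x_n|\le2^{-n}\text{ for all }n\}$, and define $T:\ell_1(\Gamma)\to\ell_2$ by $Tz=\sum z_\gamma\gamma$. In $\ell_2\times\ell_1(\Gamma)$ put $C=K\times\ell_1(\Gamma)_+$ and
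$$Q=\{(x,z)\in C\mid x-T\mu\in\tfrac12K\text{ for some }\mu\in[0,z]\}.$$
This set is convex. It is closed because $[0,z]$ is compact and $\|\mu-\mu\wedge z\|\le\|z'-z\|$ for $\mu\in[0,z']$.

Let $P$ be convex and dense in $C$. To approximate $(x,z)\in Q$ from $P\cap Q$, we may first multiply by a factor slightly below 1. So assume that $k=x-T\mu\in\theta K$ with $\mu\in[0,z]$ and $0<\theta<\frac12$. Take $(x',z')\in P$ near $(x,z)$, put $\mu'=\mu\wedge z'$, and write $x'-T\mu'-k=\delta\gamma$ with $\gamma\in\Gamma$, $\delta\ge0$. Here $\delta$ is as small as we please; let $\delta<\frac12-\theta$. Take $(x'',z'')\in P$ with $z''_\gamma>1$ and $\|z''\|<2$. The point $(1-\delta)(x',z')+\delta(x'',z'')$ of $P$ is near $(x,z)$. It belongs to $Q$, as is seen by using $(1-\delta)(\mu'+\delta e_\gamma)$ in place of $\mu$, where $e_\gamma$ is the unit vector. So (2) holds by (7).

However, $Q$ does not block $C$. Nonempty relatively open sets $U_0,\dots,U_n$ contain sets $V_i\times\{z^i\}$, where $V_i$ is nonempty and open in $K$ and $z^i$ has finite support. These supports span a finite-dimensional space $N\subset\ell_2$. Identify $\operatorname{span}K$ with $\ell_\infty$, so that $K$ is the unit ball. Riesz's lemma in $\ell_\infty/c_0$ gives $a\in K$ such that no sequence eventually equal to $a$ lies in $N+\frac12K$. Choose $x^i\in V_i$ eventually equal to $a$. The convex hull of the points $(x^i,z^i)$ misses $Q$.

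Condition (3) is preserved when $P$ is enlarged. Among hypotheses on $\bar P$, $A$, $Q$ with this property, the weakest one can be determined in all dual pairs and for all convex $Q$.

**Corollary.** *Let $C,Q,S$ be as in Theorem 2. Equation (2) holds for every convex set $P$ with $\bar P\supset C$ if and only if it holds for $P=E$ and there are $s\in S$, an open convex neighbourhood $V$ of $s$ and a continuous linear mapping $f:E\to\mathbb R^k$ such that*
$$f(s)\in\operatorname{int}f(C),\qquad V\cap A^{-1}Q=\{x\in V\mid f(x)=f(s)\}.$$

*Proof.* Put $X=A^{-1}Q$. We use that $E$ is the topological direct sum of a closed subspace of finite codimension and any algebraic complement.

*Necessity.* By (7), $X$ meets every dense convex subset of $E$. By Lemma 2 (i), its affine hull is $f^{-1}(b)$ for a continuous linear surjection $f:E\to\mathbb R^k$, and its relative interior $X_0$ is nonempty. There is no $w\in E'\setminus\{0\}$ with $\sup w(X)\le\inf w(C)$. Indeed, the half-space $P=\{w>\inf w(C)\}$ would miss $X$ and have $\bar P\supset C$, contrary to (7). It follows that $b\in\operatorname{int}f(C)$, and therefore $C-X_0$ has an interior point. The separation theorem now shows that $C$ meets $X_0$. Any $s\in C\cap X_0$ will do.

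*Sufficiency.* Let $\bar P\supset C$. As in Lemma 1, $P\cap V$ contains a $k$-simplex $\Sigma$ with $f(s)\in\operatorname{int}f(\Sigma)$. Then $X-\Sigma$ is a neighbourhood of zero. By Lemma 5, applied to the identity of $E$, for each $u$ there is $w$ with $h_{P\cap X}(u)=h_P(u-w)+h_X(w)$. If this value is finite, then (2) for $E$ gives $v$ with $A'v=w$ and $h_Q(v)=h_X(w)$. If it is infinite, use (4). ∎

The sufficiency in the Corollary is essentially the known result with finitely many equations mentioned in the introduction. A converse of another kind, for lower semicontinuous functions on Banach spaces, is due to Ernst and Théra [8].

The restriction to finite convex hulls disappears if the sets are not too thin. Call a convex set **large** in $C$ if its closure is $C$ and it is residual in some nonempty relatively open subset of $C$. For instance, a convex Borel set that is non-meagre in its closure is large in it.

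We use Ursescu's theorem [18] in the following form. Let $Z$ be a closed convex subset of a Fréchet space, and let $B$ be a continuous linear mapping that takes $Z$ into a closed subspace $L$ of a Fréchet space. If $z\in Z$ and $BZ-Bz$ is absorbing in $L$, then $B$ maps neighbourhoods of $z$ in $Z$ onto neighbourhoods of $Bz$ in $L$.

**Theorem 3.** *Let $E,F$ be Fréchet spaces, and let $C\subset E$, $D\subset F$ be closed convex sets such that $C\cap A^{-1}D\ne\emptyset$ and $L=\operatorname{span}(D-AC)$ is closed. Then (2) holds for all $P$ large in $C$ and all $Q$ large in $D$ if and only if $\mathbb R_+(D-AC)=L$.*

*Proof.* Put $Z=C\times D$, $B(x,y)=y-Ax$ and $K=\mathbb R_+BZ$.

*Sufficiency.* By Ursescu's theorem, the interior $O$ of $BZ$ in $L$ contains zero, and $B$ is open on $Z_0=Z\cap B^{-1}O$. By convexity, the relatively open set $Z_0$ is dense in $Z$. Fix $u\in E'$. Choose $\gamma$ and a nonempty open set $Z_1\subset Z_0$ such that $P\times Q$ is residual in $Z_1$ and $\langle x,u\rangle\ge\gamma$ for $(x,y)\in Z_1$.

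For $b\in BZ_1$, the set
$$\Delta=\{(z,z')\in Z_1\times Z_1\mid Bz+Bz'=2b\}$$
is nonempty and completely metrizable. Both projections $\Delta\to Z_1$ are open; for example, the first maps $\Delta\cap(V\times V')$ onto $V\cap B^{-1}(2b-BV')$. Preimages of residual sets are therefore residual, and some $(z,z')\in\Delta$ has both entries in $P\times Q$. Passing to the midpoint, we see that the set (6) contains $b$. So it contains the open subset $BZ_1$ of $L$.

The convex set $Q-AP$ thus has an interior point in $L$, and its closure contains $O$. Hence zero is interior to it. Fix $b\in BZ_1$ and $\varepsilon>0$ with $-\varepsilon b\in Q-AP$. After $\gamma$ is decreased, the convex set (6) contains $-\varepsilon b$ as well as a neighbourhood of $b$. It is then a neighbourhood of zero, and Lemma 5 applies.

*Necessity.* After a translation, $0\in C$ and $0\in D$, so that $-AC\subset K$ and $D\subset K$. The sets
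$$C_0=\{x\in C\mid Ax\in K\},\qquad D_0=\{y\in D\mid-y\in K\}$$
are faces of $C$ and $D$. If $x\in C$ and $Ax\in D$, then $x\in C_0$ and $Ax\in D_0$. Were $C_0$ meagre in $C$, the large convex sets $P=C\setminus C_0$ and $Q=D$ would have $P\cap A^{-1}Q=\emptyset$, and (2) would fail. So $C_0$ is non-meagre in $C$, and likewise $D_0$ in $D$.

Let $N$ be a convex neighbourhood of zero in $E\times F$. Put $Y=B(Z\cap N)$ and $W=\overline{Y\cap(-Y)}$. The closed sets $nW$ cover $K\cap(-K)$, which contains $AC_0$ and $D_0$. Hence $\operatorname{span}W$ contains the image under $A$ of a nonempty relatively open subset of $C$, and also a nonempty relatively open subset of $D$. By convexity it contains $AC$ and $D$. Thus $W$ is a barrel in $L$, and $\overline{B(Z\cap N)}$ is a neighbourhood of zero in $L$.

Take decreasing bases $(N_j)$, $(V_j)$ of convex neighbourhoods of zero in $E\times F$ and $L$ with $V_j\subset\overline{B(Z\cap N_j)}$. For $y\in\frac12V_1$, choose successively $z_j\in Z\cap N_j$ with
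$$y-\sum_{i=1}^j2^{-i}Bz_i\in2^{-j-1}V_{j+1}.$$
Then $z=\sum_{j\ge1}2^{-j}z_j\in Z$ and $Bz=y$. Therefore $K=L$. ∎

The midpoint argument is adapted from Pettis [15], and the last step is Banach's iteration. For CS-closed sets in Banach spaces, which include the convex $G_\delta$ sets [10], the sufficiency can be obtained from Jameson's theory [12]. Large sets need not be CS-closed. An example is the set of all $x\ge0$ in $\ell_2$ that have finite support or satisfy $\sup_n nx_n=\infty$.

## 5. Duality in linear programming

Let $C\subset E$ be a closed convex cone, $Q\subset F$ a convex cone and $y_0\in F$. Assume that $S=\{x\in C\mid Ax-y_0\in Q\}$ is nonempty. A sequence $(P_m)$ of convex subsets of $C$ is called *approximating* if each nonempty relatively open subset of $C$ meets all but finitely many $P_m$. The sequence need not be increasing. With the convention $\min\emptyset=+\infty$, consider the statement that for all $u\in E'$

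$$\lim_m\ \sup\{\langle x,u\rangle\mid x\in P_m,\ Ax-y_0\in Q\}=\min\{\langle y_0,v\rangle\mid v\in Q^\circ,\ u-A'v\in C^\circ\}.\tag{8}$$

**Theorem 4.** *(i) If (8) holds for the constant sequence $P_m=C$ and $S$ satisfies (B), then (8) holds for every approximating sequence.*

*(ii) Let $E$ be a separable Fréchet space and $Q$ an $F_\sigma$ set. If (8) holds for every increasing approximating sequence of polytopes, then the hypotheses of (i) are satisfied.*

*Proof.* The right-hand side of (8) is that of (2) for the sets $C$ and $y_0+Q$.

(i) By hypothesis this value is $h_S(u)$, which bounds each supremum in (8). Let $\alpha<h_S(u)$. The slice $\{x\in S\mid\langle x,u\rangle>\alpha\}$ blocks $C$ by means of finitely many open sets. For large $m$, the convex set $P_m$ meets all of them and hence meets the slice. The supremum then exceeds $\alpha$.

(ii) Let $P$ be convex and dense in $C$. Choose a dense sequence $(x_m)$ in $P$ and put $P_m=\operatorname{co}\{x_0,\dots,x_m\}$. The left-hand side of (8) is at most $h_{P\cap S}(u)$. Together with (4), this shows that (2) holds for $P$ and $y_0+Q$. Now apply the converse in Theorem 2 (i), under (H2). ∎

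In the setting of (ii), convergence to the dual minimum for all nested polyhedral discretizations therefore implies convergence for all approximating sequences, nested or not.
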